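\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{preview}{Theorem (special case of Theorem 2)}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Lip}{Lip}

\title{Faithful and Certifiably Robust Interpretation:\\
Sharp Lipschitz Extension into Low-Dimensional Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothing makes a saliency map certifiably robust, but it also changes the map.
We ask how much robustness is lost if an interpretation that is stable on natural
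inputs must stay exactly the same there and be certified everywhere else. This is
a Lipschitz extension problem. We prove that a Lipschitz map from any subset of
$L_p$, $1\le p\le2$, into $n$-dimensional Euclidean space extends to all of $L_p$
with loss $O(n^{1/p-1/2})$. This is optimal and answers a question posed by Johnson
and Lindenstrauss in 1984. The same theorem proves Kalton's conjecture on H\"older
extension, and it covers all sources that are uniformly smooth and targets that are
uniformly convex of power type. For saliency maps compared in $\ell_1$, we show that
the optimal loss under $\ell_p$ attacks is $\Theta(K^{1/p-1/2})$ for $K$-sparse maps
and $\Theta(K^{(2-p)/(2+p)})$ for top-$K$ sets, regardless of the input and output
dimensions. The proofs smooth over the dual of the output space instead of over the
input.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

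Small input perturbations can rearrange a gradient-based saliency map
\citep{ghorbani}. \citet{levine} gave a certified defense. They replace the map by
the indicator of its largest entries, average it over Gaussian input noise following
\citet{cohen}, and bound the change in the top-$K$ set by a Lipschitz estimate.
Their certificate concerns the averaged map, which can differ from the original even
on inputs where the original was satisfactory.

Suppose that an interpretation $h$ is stable on a set $A$ of natural inputs, so that
it is Lipschitz on $A$, and that it may be fragile elsewhere. We want an
interpretation $H$ that is \emph{faithful}, meaning $H=h$ on $A$, and
\emph{certifiably robust}, meaning Lipschitz on the whole input space. We call the
least possible ratio $\Lip(H)/\Lip(h|_A)$ the \emph{loss}.

Take $\ell_p$ attacks with $1<p<2$ and outputs in Euclidean $\R^n$. Kirszbraun's
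theorem bounds the loss by $d^{1/p-1/2}$, where $d$ is the input dimension.
\citet{mp} bound it by $O_p((\log|A|)^{1/p-1/2})$. Both $d$ and $\log|A|$ can be
huge, whereas an explanation is meant to be short. A bound in terms of its size alone
is therefore preferable. Extending each coordinate separately gives $\sqrt n$.
\citet[Problem~1]{jl} asked whether the loss is in fact $O_p(n^{1/p-1/2})$.
\citet[Problem~11.3]{kalton} conjectured the analogous bound $O(n^{\alpha-1/2})$ for
$\alpha$-H\"older maps on arbitrary metric spaces. \citet{nr} discuss both as open
problems, and we know of no later solution.

\subsection{Proposed Approach and Main Contributions}

We answer both questions affirmatively.

\begin{preview}
There is a universal constant $C$ such that, for $1\le p\le2$ and $A\subseteq L_p$,
every $1$-Lipschitz map $h:A\to\ell_2^n$ has a $Cn^{1/p-1/2}$-Lipschitz extension to
$L_p$.
\end{preview}

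Theorem~\ref{thm:ext} treats $\alpha$-H\"older maps from any $p$-uniformly smooth
space into any $n$-dimensional $q$-uniformly convex space. It is a nonlinear version,
for these spaces, of the theorem of \citet{krt} on extending linear operators. It
gives all the bounds between $\ell_p$ spaces that \citet[equations (12) and (13)]{nr}
derive from a positive answer to their Question~6.

We then turn to sparsified interpretations, compared in $\ell_1$. For top-$K$
indicators this distance is twice the loss of overlap. Theorems~\ref{thm:ext},
\ref{thm:sparse} and~\ref{thm:lower} determine the worst-case loss up to universal
constants, where the worst case includes the choice of input dimension:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
Values of $h$ & $\ell_p$ attack, $1\le p\le2$ & $\ell_\infty$ attack\\ \hline
vectors in $\ell_2^n$ & $n^{1/p-1/2}$ & $n^{1/2}$\\
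$K$-sparse vectors in $\ell_1$ & $K^{1/p-1/2}$ & $K^{1/2}$\\
indicators of $K$-sets in $\ell_1$ & $K^{(2-p)/(2+p)}$ & $K^{1/3}$
\end{tabular}
\end{center}

The method adds no noise to the input. For a linear functional $\theta$ on the output
space, we approximate $\ip{\theta}{h(x)}$ by a scalar potential $\varphi(x,\theta)$
that is jointly smooth, with a different exponent in each variable. The gradient
$\nabla_\theta\varphi(x,\theta)$ approximates $h(x)$, but it is only H\"older in $x$.
Averaging it over a random $\theta$ makes it Lipschitz, at a cost that depends only on
the output space.

The results are existence theorems. They do not give an efficient algorithm for
evaluating $H$. All proofs are in Appendix~\ref{app:proofs}, and
Appendix~\ref{app:related} describes earlier work and the ideas borrowed from it.

\section{Dual Smoothing for Faithful and Robust Interpretation}

\subsection{Notation}

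We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. In particular, $C$
never depends on $p$, $q$ or $\alpha$. We put $t_+=\max(t,0)$ and $q'=q/(q-1)$, and
$v_{[i]}$ is the $i$-th largest entry of a vector $v$. A map is $\alpha$-H\"older
with constant $L$ if $\|h(a)-h(b)\|\le L\|a-b\|^\alpha$ for all $a,b$.

\begin{definition}
Let $1\le p\le2\le q<\infty$ and $S,T\ge1$. A real normed space $X$ is
\emph{$(p,S)$-smooth} if
\[
\|z+y\|^p+\|z-y\|^p\le2\|z\|^p+2S^p\|y\|^p\qquad(y,z\in X).
\]
A space $Z$ is \emph{$(q,T)$-convex} if its dual $Z^*$ is $(q',T)$-smooth.
\end{definition}

Every normed space is $(1,1)$-smooth. The space $L_p$ is $(p,1)$-smooth for $p\le2$
and $(2,\sqrt{p-1})$-smooth for $2\le p<\infty$ \citep{bcl}. Hence $\ell_q^n$ is
$(q,1)$-convex for $q\ge2$ and $(2,1/\sqrt{q-1})$-convex for $1<q\le2$.

Throughout, the input space $X$ is $(p,S)$-smooth. The output space $Z$ is
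finite-dimensional and $(q,T)$-convex.

\subsection{Robustness Certificate}

We first work at a single scale. Let $A\subseteq X$ be finite and nonempty, and let
$h:A\to Z$ satisfy
\begin{equation}\label{eq:coarse}
\|h(a)-h(b)\|\le1+\|a-b\|\qquad(a,b\in A).
\end{equation}
Define a seminorm on $Z^*$ by
\[
\Lambda(\theta)=\max_{a,b\in A}\frac{|\ip{\theta}{h(a)-h(b)}|}{1+\|a-b\|}\le\|\theta\|.
\]

\begin{definition}
A probability density $\nu$ on $Z^*$ is a \emph{smoothing density of cost
$\beta\ge1$} for $h$ if it vanishes outside $\{\Lambda\le1\}$ and
\[
\|\nu(\cdot+k)-\nu\|_{L_1}\le T\beta^{1/q'}\|k\|\qquad(k\in Z^*).
\]
\end{definition}

\begin{theorem}\label{thm:one}
Suppose that $h$ satisfies \eqref{eq:coarse} and has a smoothing density of cost
$\beta$. Let $U=\{x:\dist(x,A)<2\}$. There is a map $\bar h:U\to Z$ such that:
\begin{enumerate}
\item[(i)] $\|\bar h(x)-h(a)\|\lesssim T$ whenever $a\in A$ and $\|x-a\|<2$;
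\item[(ii)] for $x,\tilde x\in U$ with $\delta:=S\|x-\tilde x\|\le1$,
\[
\|\bar h(x)-\bar h(\tilde x)\|\lesssim
T\min\big\{\delta\,\beta^{1/p-1/q},\ \delta^{p/q}\big\}.
\]
\end{enumerate}
\end{theorem}

In words, $\bar h$ is robust to the extent that a well-spread density fits inside the
set of functionals along which $h$ is stable. In dimension $n$ there is always a
density of cost $O(n)$. Using Theorem~\ref{thm:one} at the scale $\dist(x,A)$ makes
the error vanish on $A$, which gives the main result.

\begin{theorem}\label{thm:ext}
Let $\dim Z=n$, let $0<\alpha\le1$, and let $A\subseteq X$ be arbitrary. Every
$h:A\to Z$ that is $\alpha$-H\"older with constant $1$ has an extension $H:X\to Z$
that is $\alpha$-H\"older with constant
\[
C\,S^\alpha\,T\,n^{(\alpha/p-1/q)_+}.
\]
\end{theorem}

\begin{corollary}\label{cor:jl}
For maps into $\ell_2^n$, the loss is
\begin{enumerate}
\item[(a)] $O(n^{1/p-1/2})$ for Lipschitz maps on subsets of $L_p$, $1\le p\le2$;
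\item[(b)] $O(n^{\alpha-1/2})$ for $\alpha$-H\"older maps on subsets of any metric
space, $1/2\le\alpha\le1$.
\end{enumerate}
\end{corollary}

Both parts are the case $q=2$, $S=T=1$. For (b), embed the metric space isometrically
in a normed space and take $p=1$. Part (a) answers the question of Johnson and
Lindenstrauss, and part (b) is Kalton's conjecture.

\subsection{Sparsified Interpretations}

The spaces $\ell_1^n$ are not uniformly convex, so Theorem~\ref{thm:ext} does not
apply to them directly. We apply Theorem~\ref{thm:one} to a unary encoding of the
saliency map. The cost of the smoothing density then depends on the precision of the
encoding and not on $n$.

\begin{theorem}\label{thm:sparse}
Let $A\subseteq X$ and let $h:A\to\ell_1^n$ be $\lambda$-Lipschitz.
\begin{enumerate}
\item[(a)] If each $h(a)$ has at most $K$ nonzero entries, then $h$ has an extension
$H:X\to\ell_1^n$ with $\Lip(H)\lesssim\lambda SK^{1/p-1/2}$.
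\item[(b)] If each $h(a)$ is the indicator of a set of size $K$, then $h$ has an
extension $H:X\to[0,1]^n$ with $\Lip(H)\lesssim\lambda SK^{(2-p)/(2+p)}$ in the
$\ell_1$ norm.
\end{enumerate}
\end{theorem}

Outside $A$, the map $H$ need not be sparse. The case $p=2$ is known from
\citet{openai}, combined with \citet{ball} and \citet{npss}.

\section{Top-$K$ Certificate for the Extension}

Let $R(x,\tilde x,K)$ be the number of indices common to the top-$K$ sets of $H(x)$
and $H(\tilde x)$, with ties broken arbitrarily. The Lipschitz bound gives a
deterministic gap certificate of the kind introduced by \citet{levine}.

\begin{corollary}\label{cor:cert}
Let $H$ be an extension from Theorem~\ref{thm:sparse}, with $\Lip(H)\le L$. For
$x\in X$ and $\rho\ge0$, let $j^*$ be the largest integer $0\le j\le\min(K,n-K)$ with
\[
\sum_{i=1}^{j}\big(H_{[K+1-i]}(x)-H_{[K+i]}(x)\big)\le L\rho .
\]
Then $R(x,\tilde x,K)\ge K-j^*$ whenever $\|x-\tilde x\|\le\rho$.
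\end{corollary}

The certificate is valid at every input, so one does not need to know whether $x$
belongs to $A$.

\section{Optimality}

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ with the following property. For every $1\le p\le2$ and
all $n,K\ge1$, there are maps on finite subsets of finite-dimensional $\ell_p$ spaces
whose loss is at least
\begin{enumerate}
\item[(a)] $cn^{1/p-1/2}$, with values in $\ell_2^n$;
\item[(b)] $cK^{1/p-1/2}$, with values in $\ell_1^K$;
\item[(c)] $cK^{(2-p)/(2+p)}$, with values that are indicators of $K$-sets in
$\ell_1$.
\end{enumerate}
The bounds for $p=1$ also hold for $\ell_\infty$ inputs.
\end{theorem}

Part (a) is classical \citep[see][]{jl}. We derive all three parts from one
construction. It shows that faithfulness has an unbounded cost for every $p<2$, even
for top-$K$ sets.

\section{Conclusion}

The cost of making an interpretation robust everywhere, while keeping it fixed where
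it is already stable, is controlled by the size of the explanation. We determined this
cost for Euclidean, sparse and top-$K$ outputs, and in doing so settled the extension
problems of Johnson--Lindenstrauss and Kalton. Question~6 of \citet{nr} asks for the
same exponent assuming only Markov type and metric Markov cotype. Our proof uses
translations of the source and does not settle that version.

\begin{thebibliography}{99}\small
\bibitem[Azagra et~al.(2021)]{alm} D.~Azagra, E.~Le~Gruyer and C.~Mudarra.
Kirszbraun's theorem via an explicit formula. \emph{Canad. Math. Bull.}, 2021.
\bibitem[Ball(1992)]{ball} K.~Ball. Markov chains, Riesz transforms and Lipschitz
maps. \emph{Geom. Funct. Anal.}, 1992.
\bibitem[Ball et~al.(1994)]{bcl} K.~Ball, E.~Carlen and E.~Lieb. Sharp uniform
convexity and smoothness inequalities for trace norms. \emph{Invent. Math.}, 1994.
\bibitem[Cohen et~al.(2019)]{cohen} J.~Cohen, E.~Rosenfeld and J.~Z. Kolter.
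Certified adversarial robustness via randomized smoothing. \emph{ICML}, 2019.
\bibitem[Ghorbani et~al.(2019)]{ghorbani} A.~Ghorbani, A.~Abid and J.~Zou.
Interpretation of neural networks is fragile. \emph{AAAI}, 2019.
\bibitem[Ilmanen(1993)]{ilmanen} T.~Ilmanen. The level-set flow on a manifold.
\emph{Proc. Sympos. Pure Math.} 54, 1993.
\bibitem[Johnson and Lindenstrauss(1984)]{jl} W.~B. Johnson and J.~Lindenstrauss.
Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26, 1984.
\bibitem[Johnson et~al.(1986)]{jls} W.~B. Johnson, J.~Lindenstrauss and
G.~Schechtman. Extensions of Lipschitz maps into Banach spaces.
\emph{Israel J. Math.}, 1986.
\bibitem[Kalton(2004)]{kalton} N.~J. Kalton. Spaces of Lipschitz and H\"older
functions and their applications. \emph{Collect. Math.}, 2004.
\bibitem[Kindler et~al.(2008)]{korw} G.~Kindler, R.~O'Donnell, A.~Rao and
A.~Wigderson. Spherical cubes and rounding in high dimensions. \emph{FOCS}, 2008.
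\bibitem[K\"onig et~al.(1980)]{krt} H.~K\"onig, J.~R. Retherford and
N.~Tomczak-Jaegermann. On the eigenvalues of $(p,2)$-summing operators and constants
associated with normed spaces. \emph{J. Funct. Anal.}, 1980.
\bibitem[Kry\v{s}tof(2018)]{krystof} V.~Kry\v{s}tof. Generalized versions of Ilmanen
lemma: insertion of $C^{1,\omega}$ or $C^{1,\omega}_{\mathrm{loc}}$ functions.
\emph{Comment. Math. Univ. Carolin.}, 2018.
\bibitem[Lee and Naor(2005)]{ln} J.~R. Lee and A.~Naor. Extending Lipschitz functions
via random metric partitions. \emph{Invent. Math.}, 2005.
\bibitem[Levine et~al.(2019)]{levine} A.~Levine, S.~Singla and S.~Feizi. Certifiably
robust interpretation in deep learning. arXiv:1905.12105, 2019.
\bibitem[Lindenstrauss(1964)]{lind} J.~Lindenstrauss. On nonlinear projections in
Banach spaces. \emph{Michigan Math. J.}, 1964.
\bibitem[Litvak et~al.(2005)]{litvak} A.~Litvak, A.~Pajor, M.~Rudelson,
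N.~Tomczak-Jaegermann and R.~Vershynin. Euclidean embeddings in spaces of finite
volume ratio via random matrices. \emph{J. Reine Angew. Math.}, 2005.
\bibitem[Makarychev and Makarychev(2010)]{mm} K.~Makarychev and Y.~Makarychev. Metric
extension operators, vertex sparsifiers and Lipschitz extendability. \emph{FOCS}, 2010.
\bibitem[Marcus and Pisier(1984)]{mp} M.~B. Marcus and G.~Pisier. Characterizations
of almost surely continuous $p$-stable random Fourier series and strongly stationary
processes. \emph{Acta Math.}, 1984.
\bibitem[Mendel(2018)]{mendel} M.~Mendel. A simple proof of the
Johnson--Lindenstrauss extension theorem. arXiv:1803.03606, 2018.
\bibitem[Minty(1970)]{minty} G.~J. Minty. On the extension of Lipschitz,
Lipschitz--H\"older continuous, and monotone functions.
\emph{Bull. Amer. Math. Soc.}, 1970.
\bibitem[Naor et~al.(2006)]{npss} A.~Naor, Y.~Peres, O.~Schramm and S.~Sheffield.
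Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces.
\emph{Duke Math. J.}, 2006.
\bibitem[Naor and Rabani(2017)]{nr} A.~Naor and Y.~Rabani. On Lipschitz extension
from finite subsets. \emph{Israel J. Math.}, 2017. Numbering as in arXiv:1506.04398.
\bibitem[OpenAI(2026)]{openai} OpenAI. Metric Markov cotype two of $\ell_1$.
Preprint, github.com/openai/math, 2026.
\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:one}}

We begin with two lemmas. All random increments in this subsection take finitely many
values.

\begin{lemma}\label{lem:cost}
In a $(p,S)$-smooth space, let $Q(z)=(1+\|z\|^p)^2$. If $\E\xi=0$ and $S\|\xi\|\le1$,
then
\[
\E Q(z+\xi)\le(1+20w)\,Q(z),\qquad\text{where } w=\E(S\|\xi\|)^p.
\]
\end{lemma}

\begin{proof}
Let $u(z)=1+\|z\|^p$, and let $z^*$ be a subgradient of $u$ at $z$. Since
$u(z-y)\ge u(z)-z^*(y)$, smoothness gives
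\begin{equation}\label{eq:taylor}
u(z+y)\le u(z)+z^*(y)+2(S\|y\|)^p.
\end{equation}
Thus $D=u(z+\xi)-u(z)$ has $\E D\le2w$. Also
$|D|\le p(1+\|z\|)^{p-1}\|\xi\|\le4u(z)\|\xi\|$, and $\E\|\xi\|^2\le w$. As $u\ge1$,
\[
\E Q(z+\xi)=u(z)^2+2u(z)\E D+\E D^2\le(1+4w+16w)\,u(z)^2.\qedhere
\]
\end{proof}

\begin{lemma}[Insertion]\label{lem:insert}
Let $\Xi$ be a family of random vectors in a vector space $V$, each with a weight
$\varepsilon(\xi)\ge0$. Let $f\le g$ be real functions on $V$, and put $\Gamma=g-f$.
Suppose that for all $v\in V$ and $\xi\in\Xi$,
\[
\E g(v+\xi)\le g(v)+\varepsilon(\xi)\Gamma(v),\qquad
\E f(v+\xi)\ge f(v)-\varepsilon(\xi)\Gamma(v).
\]
Then there is a function $\varphi$ with $f\le\varphi\le g$ and
\[
|\E\varphi(v+\xi)-\varphi(v)|\le4\varepsilon(\xi)\Gamma(v)
\qquad(v\in V,\ \xi\in\Xi).
\]
\end{lemma}

\begin{proof}
Say that $\psi:V\to\R$ has \emph{defect $t$} if
$\E\psi(v+\zeta)\ge\psi(v)-t\,\varepsilon(\zeta)\Gamma(v)$ for all $v\in V$ and
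$\zeta\in\Xi$. Thus $f$ has defect $1$. Let $\varphi$ be the pointwise supremum of all
$\psi\le g$ of defect $2$. Then $f\le\varphi\le g$, and $\varphi$ itself has defect
$2$. This gives the lower estimate.

For the upper estimate, fix $\xi\in\Xi$ and write $\varepsilon=\varepsilon(\xi)$ and
$\varphi^\xi=\E\varphi(\cdot+\xi)$. Subtracting the two hypotheses gives
$\E\Gamma(\cdot+\xi)\le(1+2\varepsilon)\Gamma$. Hence $\varphi^\xi$ has defect
$2+4\varepsilon$, and
\[
\psi=\frac{\varphi^\xi+4\varepsilon f}{1+4\varepsilon}
\]
has defect $(2+4\varepsilon+4\varepsilon)/(1+4\varepsilon)=2$. Moreover $\psi\le g$,
because $\varphi^\xi\le g+\varepsilon\Gamma$ and $f=g-\Gamma$. Therefore
$\psi\le\varphi$. This rearranges to
$\varphi^\xi\le\varphi+4\varepsilon(\varphi-f)\le\varphi+4\varepsilon\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
\emph{Step 1: the potential.} Let $Q(z)=(1+\|z\|^p)^2$ on $X$ and
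$Q_*(\theta)=(1+\|\theta\|^{q'})^2$ on $Z^*$. Put
\[
P(\theta)=8\inf_{\eta\in Z^*}\big(\Lambda(\eta)^2+Q_*(\theta-\eta)\big).
\]
Since $\Lambda(\theta)\le\Lambda(\eta)+\|\theta-\eta\|$, we have
$4\Lambda^2\le P\le8(1+\Lambda^2)$. For $x\in X$ and $a\in A$, write $Q_a=Q(x-a)$.
Then $1+\|a-b\|\le2(\sqrt{Q_a}+\sqrt{Q_b})$, so
\begin{equation}\label{eq:young}
|\ip{\theta}{h(a)-h(b)}|\le2\Lambda(\theta)\big(\sqrt{Q_a}+\sqrt{Q_b}\big)
\le\tfrac12(Q_a+Q_b)+P(\theta).
\end{equation}
On $V=X\times Z^*$ define
\[
g(x,\theta)=\min_{a\in A}\big[\ip{\theta}{h(a)}+Q_a\big]+P(\theta),\qquad
f(x,\theta)=\max_{b\in A}\big[\ip{\theta}{h(b)}-Q_b\big]-P(\theta).
\]
If $a$ and $b$ attain these extrema at $v=(x,\theta)$, then \eqref{eq:young} gives
\begin{equation}\label{eq:gap}
\Gamma(v):=g(v)-f(v)\ge\tfrac12(Q_a+Q_b)+P(\theta).
\end{equation}

Let $\Xi$ consist of all mean-zero $\xi=(\xi_1,\xi_2)$ with $S\|\xi_1\|\le1$ and
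$T\|\xi_2\|\le1$. Set
\[
w(\xi)=\E\big[(S\|\xi_1\|)^p+(T\|\xi_2\|)^{q'}\big].
\]
Applying Lemma~\ref{lem:cost} in $Z^*$ for each fixed $\eta$ shows that
$\E P(\theta+\xi_2)\le(1+20w(\xi))P(\theta)$. To bound $g(v+\xi)$, use the point $a$
that is optimal at $v$. The linear term has mean-zero increment, so
Lemma~\ref{lem:cost} and \eqref{eq:gap} give
\[
\E g(v+\xi)\le g(v)+20w(\xi)\big(Q_a+P(\theta)\big)\le g(v)+40w(\xi)\Gamma(v).
\]
In the same way, $\E f(v+\xi)\ge f(v)-40w(\xi)\Gamma(v)$. Let $\varphi$ be the function
given by Lemma~\ref{lem:insert} with $\varepsilon=40w$.

For every $a\in A$, both $f$ and $g$ lie within $Q_a+P(\theta)$ of
$\ip{\theta}{h(a)}$. Consequently, if $v=(x,\theta)$ has $\|x-a\|\le3$ and
$\Lambda(\theta)\le4$, then $\Gamma(v)\lesssim1$ and
\begin{align}
|\varphi(x,\theta)-\ip{\theta}{h(a)}|&\lesssim1,\label{eq:near}\\
|\E\varphi(v+\xi)-\varphi(v)|&\lesssim w(\xi)\qquad(\xi\in\Xi).\label{eq:flat}
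\end{align}

\emph{Step 2: mixed differences.} For $y\in X$ and $k\in Z^*$, let $\Delta_y$ and
$\Delta_k$ be the forward differences in the first and second variable. Fix
$v=(x,\theta)$ with $x\in U$ and $\Lambda(\theta)\le3$. Let $0<\tau\le1$ and
$0\le s\le1$, and suppose that
\[
(S\|y\|)^p\le\tau,\qquad(T\|k\|)^{q'}\le\tau .
\]
Then \eqref{eq:flat} holds at every point of the rectangle with corner $v$ and sides
$(y,0)$ and $(0,k)$.

Apply it at the center, once with $\xi=\pm\frac12(y,k)$ and once with
$\xi=\pm\frac12(y,-k)$, the signs being uniform. Subtracting gives
\begin{equation}\label{eq:rect}
|\Delta_y\Delta_k\varphi(v)|\lesssim\tau .
\end{equation}
Next let $v'\in\{v,\,v+(0,k)\}$. Apply \eqref{eq:flat} at $v'+(sy,0)$, with $\xi$ equal
to $(-sy,0)$ with probability $1-s$ and to $((1-s)y,0)$ with probability $s$. Here
$w(\xi)\le\tau\big((1-s)s^p+s(1-s)^p\big)\le2s\tau$. The same argument applies in the
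second variable, at $v''\in\{v,\,v+(y,0)\}$. We obtain
\begin{equation}\label{eq:slope}
|\Delta_{sy}\varphi(v')-s\Delta_y\varphi(v')|\lesssim s\tau,\qquad
|\Delta_{sk}\varphi(v'')-s\Delta_k\varphi(v'')|\lesssim s\tau .
\end{equation}
Together, \eqref{eq:rect} and \eqref{eq:slope} give
\begin{equation}\label{eq:mixed}
|\Delta_{sy}\Delta_k\varphi(v)|\lesssim s\tau,\qquad
|\Delta_y\Delta_{sk}\varphi(v)|\lesssim s\tau .
\end{equation}

\emph{Step 3: the smoothed map.} Let $\|x-a\|<2$. Take $\tau=1$ and $T\|k\|=1$. The
second estimate in \eqref{eq:slope}, with \eqref{eq:near}, yields
\[
|\Delta_{sk}\varphi(x,\theta)-\ip{sk}{h(a)}|\lesssim s=T\|sk\| .
\]
So $\theta\mapsto\varphi(x,\theta)-\ip{\theta}{h(a)}$ is $O(T)$-Lipschitz on the convex
set $\{\Lambda\le3\}$. By Rademacher's theorem, $\nabla_\theta\varphi(x,\theta)\in Z$
exists almost everywhere on this set and lies within $O(T)$ of $h(a)$. Define
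\[
\bar h(x)=\int\nabla_\theta\varphi(x,\theta)\,\nu(\theta)\,d\theta ,
\]
where $\nu$ is the smoothing density. This map satisfies (i).

\emph{Step 4: robustness.} Let $x,\tilde x\in U$ with $0<\delta\le1$, and fix a unit
vector $u\in Z^*$. Put $\psi(\theta)=\varphi(\tilde x,\theta)-\varphi(x,\theta)$, so
that
\[
\ip{u}{\bar h(\tilde x)-\bar h(x)}=\int\partial_u\psi\,\nu\,d\theta .
\]
Use the second estimate in \eqref{eq:mixed} with $\tau=\delta^p$, $y=\tilde x-x$ and
$k=\tau^{1/q'}u/T$, and let $s\to0$. This gives
$|\partial_u\psi|\lesssim T\tau^{1-1/q'}=T\delta^{p/q}$ almost everywhere on
$\{\Lambda\le1\}$. If $\delta\ge\beta^{-1/p}$, then $\delta^{p/q}$ is the smaller term
in (ii), and we are done.

Suppose that $\delta<\beta^{-1/p}$, and put $\sigma=\beta^{-1/q'}/T\le1$. Use the first
estimate in \eqref{eq:mixed} with $\tau=1/\beta$, $s=\delta\beta^{1/p}$ and
$y=(\tilde x-x)/s$. For $\Lambda(\theta)\le2$ and $0\le t\le\sigma$, it gives
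\[
|\psi(\theta+tu)-\psi(\theta)|\le M:=C\delta\beta^{1/p-1}.
\]
Split $\psi=\psi_1+\psi_2$, where
$\psi_1(\theta)=\sigma^{-1}\int_0^\sigma\psi(\theta+tu)\,dt$. On $\{\Lambda\le2\}$ both
parts are Lipschitz, $|\partial_u\psi_1|\le M/\sigma$, and $|\psi_2|\le M$. By
dominated convergence and the definition of a smoothing density,
\[
\Big|\int\partial_u\psi_2\,\nu\,d\theta\Big|
=\lim_{t\downarrow0}\frac1t
\Big|\int\psi_2(\theta)\big(\nu(\theta-tu)-\nu(\theta)\big)\,d\theta\Big|
\le MT\beta^{1/q'}=\frac M\sigma .
\]
Thus $|\ip{u}{\bar h(\tilde x)-\bar h(x)}|\le2M/\sigma\lesssim T\delta\beta^{1/p-1/q}$.
Taking the supremum over $u$ proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:ext}}

In Theorems~\ref{thm:ext} and~\ref{thm:sparse} we may assume that $A$ is finite.
Indeed, fix $a_0\in A$. The target is finite-dimensional, so the maps with a given
H\"older constant and value $h(a_0)$ at $a_0$ form a compact set in the product
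topology. Each condition $H(a)=h(a)$ is closed, and the finite intersection property
applies.

\begin{lemma}[Gluing]\label{lem:glue}
Let $A\subseteq X$ be finite and nonempty, and let $h$ be a map from $A$ to a normed
space that is $\alpha$-H\"older with constant $1$. Let $L\ge1$. Suppose that for every
$r>0$ there is a map $h_r$ on $\{x:\dist(x,A)<2r\}$ that is $\alpha$-H\"older with
constant $L$ and satisfies
\[
\|h_r(x)-h(a)\|\le Lr^\alpha\qquad\text{whenever }a\in A,\ \|x-a\|<2r .
\]
Then $h$ has an extension to $X$ that is $\alpha$-H\"older with constant $O(L)$.
\end{lemma}

\begin{proof}
Put $G_r=h_{2r}$ for $r\in\{2^j:j\in\Z\}$, and interpolate linearly in $r$ between
consecutive powers of two. On $\{\dist(\cdot,A)<2r\}$, the map $G_r$ is defined and
$\alpha$-H\"older with constant $L$. Also $\|G_r(x)-h(a)\|\le4Lr^\alpha$ when
$\|x-a\|<2r$.

If $\dist(x,A)\le r$, then $\|\partial_tG_t(x)\|\lesssim Lt^{\alpha-1}$ for almost all
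$t\ge r$. So for $r'\ge r$,
\[
\|G_r(x)-G_{r'}(x)\|\lesssim L\min\{(r'-r)r^{\alpha-1},\,(r')^\alpha\}
\lesssim L(r'-r)^\alpha .
\]
The last step uses the first term if $r'\le2r$ and the second term otherwise.

Define $H=h$ on $A$ and $H(x)=G_{\dist(x,A)}(x)$ elsewhere. Let $x,x'\notin A$ have
distances $r\le r'$ from $A$. Since $r'-r\le\|x-x'\|$,
\[
\|H(x)-H(x')\|\le\|G_r(x)-G_{r'}(x)\|+\|G_{r'}(x)-G_{r'}(x')\|
\lesssim L\|x-x'\|^\alpha .
\]
If $x\notin A$ and $b\in A$, let $a$ be a point of $A$ nearest to $x$. Then
$\|H(x)-h(b)\|\le4L\|x-a\|^\alpha+\|a-b\|^\alpha\lesssim L\|x-b\|^\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ext}]
We first construct a smoothing density of cost $O(n)$. Let
$W(\theta)=4n\|\theta\|^{q'}$, and let $\Theta$ have density $\nu_0\propto e^{-W}$.
Differentiating $\int e^{-tW}=t^{-n/q'}\int e^{-W}$ at $t=1$ gives
$\E W(\Theta)=n/q'$. Hence $\E\|\Theta\|\le4^{-1/q'}\le1/2$.

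Let $\|u\|=1$ and $t=\pm(4n)^{-1/q'}/T$. By \eqref{eq:taylor} in $Z^*$,
$W(\theta+tu)\le W(\theta)+t\,\partial_uW(\theta)+2$ for almost all $\theta$. Therefore
\[
\E e^{-t\,\partial_uW(\Theta)}\le e^2\,\E e^{W(\Theta)-W(\Theta+tu)}=e^2 .
\]
Averaging over the two signs and using $|z|\le\cosh z$, we get
\[
\|\partial_u\nu_0\|_{L_1}=\E|\partial_uW(\Theta)|\lesssim Tn^{1/q'}.
\]
Now let $\nu(\theta)\propto\nu_0(\theta)(1-\|\theta\|)_+$. The normalizing integral is
at least $1/2$, so
\[
\|\nu(\cdot+k)-\nu\|_{L_1}\le2\big(\|\nu_0(\cdot+k)-\nu_0\|_{L_1}+\|k\|\big)
\lesssim Tn^{1/q'}\|k\| .
\]
Since $\Lambda\le\|\cdot\|$ and $q'\le2$, this is a smoothing density of cost
$\beta\lesssim n$ for every map satisfying \eqref{eq:coarse}.

We now verify the hypothesis of Lemma~\ref{lem:glue}. Dividing inputs by $r$ and
outputs by $r^\alpha$ reduces it to $r=1$. The map $h$ satisfies \eqref{eq:coarse}, so
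Theorem~\ref{thm:one} gives a map $\bar h$ with error $O(T)$. For
$\delta=S\|x-\tilde x\|\le1$ we use (ii) and
\[
\min\{\delta\beta^{1/p-1/q},\,\delta^{p/q}\}\le\delta^\alpha\beta^{(\alpha/p-1/q)_+}.
\]
If $\alpha\le p/q$, this inequality follows from the second term. Otherwise use the
first term when $\delta\le\beta^{-1/p}$ and the second when $\delta>\beta^{-1/p}$.
For $\delta>1$, part (i) gives
\[
\|\bar h(x)-\bar h(\tilde x)\|\lesssim T+(\|x-\tilde x\|+4)^\alpha
\lesssim T\delta^\alpha .
\]
So Lemma~\ref{lem:glue} applies with $L\lesssim S^\alpha Tn^{(\alpha/p-1/q)_+}$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:sparse} and Corollary \ref{cor:cert}}

From now on, $\gamma=1/p-1/2$. Note that $\gamma/(1+\gamma)=(2-p)/(2+p)$.

\begin{lemma}\label{lem:grid}
Let $A\subseteq X$ be finite and nonempty, and let $N>0$ be real. Suppose that
$h:A\to N^{-1}\Z^n$ satisfies $\|h(a)-h(b)\|_1\le1+\|a-b\|$. Then there is a map
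$F:\{\dist(\cdot,A)<2\}\to\ell_1^n$ with $\Lip(F)\lesssim S\max(1,N)^\gamma$, such that
$\|F(x)-h(a)\|_1\lesssim1$ whenever $\|x-a\|<2$.
\end{lemma}

\begin{proof}
For $z\in\Z^n$ define its unary code $c(z)$, indexed by pairs $(i,j)$ with
$1\le i\le n$ and $j\in\Z\setminus\{0\}$. Set $c(z)_{ij}=1$ if $0<j\le z_i$ or
$z_i\le j<0$, and $c(z)_{ij}=0$ otherwise. Then
\[
\|c(z)-c(z')\|_2^2=\|c(z)-c(z')\|_1=\|z-z'\|_1 .
\]
Let $g(a)=N^{-1/2}c(Nh(a))$. As $A$ is finite, $g$ takes values in a coordinate
space $\ell_2^I$ with $I$ finite. It satisfies \eqref{eq:coarse}, because
$\|g(a)-g(b)\|_2^2=\|h(a)-h(b)\|_1$.

Let $\nu$ be the product over $I$ of the densities $\sqrt N\cos^2(\pi\sqrt N\,t/2)$ on
$|t|\le N^{-1/2}$. On its support,
$|\ip{\theta}{g(a)-g(b)}|\le\|h(a)-h(b)\|_1$, so $\Lambda\le1$ there. The coordinates
of $\nabla\log\nu$ are independent under $\nu$, with mean zero and variance $\pi^2N$.
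Hence $\|\partial_u\nu\|_{L_1}\le\pi\sqrt N\|u\|_2$. So $\nu$ is a smoothing density
for $g$ of cost $\max(1,\pi^2N)$. Let $\bar g$ be given by Theorem~\ref{thm:one} with
$q=2$ and $T=1$.

To decode, let $\chi(t)=3t^2-2t^3$ on $[0,1]$, with $\chi=0$ to the left and $\chi=1$
to the right. Define $D:\ell_2^I\to\ell_1^n$ by
\[
D(v)_i=\frac1N\sum_j\sgn(j)\,\chi\big(\sqrt N\,v_{ij}\big).
\]
Then $D(g(a))=h(a)$. For $b\in\{0,1\}$ we have $|\chi'(t)|\le6|t-b|$ for all $t$. By
Cauchy--Schwarz, for every $a\in A$,
\[
\|D(v)-D(v')\|_1\le6\|v-v'\|_2\big(\|v-g(a)\|_2+\|v'-g(a)\|_2\big).
\]
Put $F=D\circ\bar g$. The error bound follows from Theorem~\ref{thm:one}(i) on taking
$v'=g(a)$.

Let $\delta=S\|x-\tilde x\|$, and choose $a$ with $\|x-a\|<2$. If $\delta\le1$, then
$\bar g(x)$ and $\bar g(\tilde x)$ both lie within $O(1)$ of $g(a)$, by (i) and (ii).
Then (ii) gives $\|F(x)-F(\tilde x)\|_1\lesssim\delta\max(1,N)^\gamma$. If $\delta>1$,
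the error bound gives $\|F(x)-F(\tilde x)\|_1\lesssim1+\|x-\tilde x\|\lesssim\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
Dilate the input so that $\lambda=1$. We check the hypothesis of Lemma~\ref{lem:glue}
with $\alpha=1$.

(a) Dividing inputs and outputs by $r$ preserves sparsity, so we may take $r=1$. Round
each entry of $h(a)$ toward zero to a multiple of $1/(2K)$. This moves $h(a)$ by at
most $1/2$ in $\ell_1$. Lemma~\ref{lem:grid} applies to the rounded map with $N=2K$,
and gives $L\lesssim SK^\gamma$.

(b) Let $r_0=K^{1/(1+\gamma)}$. If $r\le r_0$, divide inputs and outputs by $r$. The
values then lie in $r^{-1}\Z^n$. Lemma~\ref{lem:grid} with $N=r$, scaled back, gives
$h_r$ with Lipschitz constant $O(Sr_0^\gamma)$ and error $O(r)$. If $r>r_0$, take
$h_r=0$, whose error is $K\le r_0^\gamma r$. So $L\lesssim SK^{\gamma/(1+\gamma)}$ works
at all scales. Finally, clipping each coordinate of $H$ to $[0,1]$ preserves the values
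on $A$ and does not increase the Lipschitz constant.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cert}]
Suppose that $j$ indices leave the top-$K$ set. Pair each leaving index $i$ with a
distinct entering index $i'$. Since $H_{i'}(\tilde x)\ge H_i(\tilde x)$,
\[
H_i(x)-H_{i'}(x)\le|H_i(x)-H_i(\tilde x)|+|H_{i'}(x)-H_{i'}(\tilde x)| .
\]
Sum over the pairs. The right side totals at most $L\rho$, and the left side totals at
least the sum in the statement. Hence $j\le j^*$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We use a standard fact about random sign matrices \citep[see][]{litvak}. For every $m$
there are $d$ with $m\le d\lesssim m$ and $B\in\{-1,1\}^{d\times m}$ such that
$\|Bz\|_1\gtrsim d\|z\|_2$ and $\|Bz\|_2\lesssim\sqrt d\,\|z\|_2$ for all $z\in\R^m$.
By H\"older's inequality,
\begin{equation}\label{eq:B}
m^{1/p}\|z\|_2\lesssim\|Bz\|_p\lesssim m^{1/p}\|z\|_2\qquad(1\le p\le2).
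\end{equation}
Let $M=m^\gamma$, so that $1\le M\le\sqrt m$. Define
\[
\mathcal D=\{z\in\Z^m:\|z\|_1\le2mM\},\qquad A=B\mathcal D\subseteq\ell_p^d,
\qquad h(Bz)=z .
\]
By \eqref{eq:B}, $h$ is $O(m^{-1/p})$-Lipschitz into $\ell_2^m$ and $O(1/M)$-Lipschitz
into $\ell_1^m$.

\begin{lemma}\label{lem:lower}
If $H:\ell_p^d\to\ell_1^m$ is $L$-Lipschitz and extends $h$, then $L+1/M\gtrsim1$.
\end{lemma}

\begin{proof}
Let $z\in\R^m$ have density proportional to $e^{-\|z\|_1/M}$. If $\|z\|_1\le2mM$, let
$z^\circ\in\mathcal D$ be obtained by rounding each entry toward zero. Otherwise let
$z^\circ=0$. By Chebyshev's inequality the second case has probability at most $1/m$.
Since $\E\|z\|_2^2=2mM^2$,
\[
\E\|z-z^\circ\|_2\le\sqrt m+\sqrt2\,M\lesssim\sqrt m .
\]
Using $H(Bz^\circ)=z^\circ$ and \eqref{eq:B}, we get
\begin{equation}\label{eq:err}
\E\|H(Bz)-z\|_1\lesssim(Lm^{1/p}+\sqrt m)\sqrt m=m(LM+1).
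\end{equation}
Convolving $H$ with a sufficiently narrow mollifier preserves \eqref{eq:err} and the
Lipschitz bound, so we may assume that $H$ is smooth.

We compute the mean divergence of $H\circ B$ in two ways. Integration by parts,
$\E\|z\|_1=mM$ and \eqref{eq:err} give
\[
\E\operatorname{div}(H\circ B)(z)=\frac1M\,\E\ip{H(Bz)}{\sgn z}\ge m-Cm(L+1/M).
\]
On the other hand, the entries of $B$ are signs, so
\[
\operatorname{div}(H\circ B)=\sum_{j=1}^d\sum_{i=1}^mB_{ji}\,\partial_jH_i
\le\sum_{j=1}^d\|\partial_jH\|_1\le dL\lesssim mL .
\]
Comparing the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In each part we show that the loss is $\gtrsim M$. The loss of a nonconstant map is at
least $1$, so we may assume that $M$ exceeds a large universal constant. By
Lemma~\ref{lem:lower}, every extension of $h$ then has Lipschitz constant $\gtrsim1$
into $\ell_1^m$, and hence $\gtrsim m^{-1/2}$ into $\ell_2^m$. In both norms the loss
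is $\gtrsim M$. Taking $m=n$ gives (a), and taking $m=K$ gives (b).

For (c), assume $K\ge2$ and let $m$ be the largest integer with $2m^{1+\gamma}\le K$.
Encode $z\in\mathcal D$ by its unary code $c(z)$, followed by $K$ further coordinates
of which the first $K-\|z\|_1$ equal one and the rest zero. This vector has exactly $K$
ones, and the encoding is $2$-Lipschitz in $\ell_1$. The linear map
$v\mapsto\big(\sum_j\sgn(j)v_{ij}\big)_{i\le m}$ has norm one on $\ell_1$ and recovers
$z$. So any extension of the encoded map yields an extension of $h$ with no larger
Lipschitz constant. The loss is therefore $\gtrsim M\gtrsim K^{\gamma/(1+\gamma)}$.

Finally, $\ell_1^d$ embeds isometrically in $\ell_\infty^{2^d}$, and an extension to
the larger space restricts to one on $\ell_1^d$.
\end{proof}

\section{Related Works}\label{app:related}

\paragraph{Extension theorems.}
\citet{krt} extend linear operators from subspaces of a space of type $p$ into an
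$n$-dimensional space of cotype $q$ with loss $O(n^{1/p-1/q})$. For nonlinear maps, the
dimension-free range $\alpha\le p/q$ of Theorem~\ref{thm:ext} goes back to
\citet{minty}, \citet{ball} and \citet{npss}. The new range is $\alpha>p/q$. Bounds in
terms of $|A|$ or the dimension of the source are due to \citet{mp}, \citet{jl},
\citet{jls} and \citet{ln}, and are surveyed by \citet{nr}. \citet{openai} recently
solved Ball's problem on extension from Hilbert space into $\ell_1$.

\paragraph{Ideas used in the proofs.}
\citet{alm} obtain Kirszbraun extensions as partial gradients of a $C^{1,1}$ function
on a product of Hilbert spaces. Averaging scalar extensions over a Gaussian functional
appears in \citet{mendel}. Theorem~\ref{thm:one} joins these two ideas, and the mixed
estimate \eqref{eq:mixed} is what produces the exponent $1/p-1/q$.

Lemma~\ref{lem:insert} is a weighted form of the insertion lemma of \citet{ilmanen},
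which \citet{krystof} extended to normed spaces and general moduli. Its proof adapts
the familiar device of averaging translates of a maximal minorant.
Lemma~\ref{lem:glue} is the usual gluing of dyadic scales \citep[compare][]{ln}.

In Lemma~\ref{lem:grid}, the squared-cosine product density is the one used by
\citet{korw}. We claim no novelty for decoding cut coordinates with a function that is
flat at $0$ and $1$, which to our knowledge is also the device behind \citet{openai}.
The proof of Theorem~\ref{thm:lower} is a discretized form of the linearization
arguments of \citet{lind} and \citet{jl}. Related lower bounds for $\ell_1$ targets
appear in \citet{mm}.

\end{document}
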